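# Universal Approximation by Continuous-valued Tensor Networks: A Short Proof and the Correct Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product states with polynomial feature maps are a natural generative model for continuous data. Their expressivity rests on a universal approximation theorem of Meiburg et al., stated for wavefunctions and for densities, with convergence exponents independent of the number of variables $N$. We give a short, self-contained proof of universal approximation, in which a truncated Legendre series is stored exactly as a matrix product state. For targets with $k$ derivatives, the infidelity and the Jensen–Shannon divergence are $O(\chi^{-2k/\lfloor N/2\rfloor}+D^{-2k})$ at bond dimension $\chi$ and feature dimension $D$. This implies the published wavefunction bound for $N\le5$ and the published density bound for $N\le9$. For every larger $N$ the respective bound cannot be proved, because it is false: we construct a target showing that our exponents are optimal. The same short argument recovers both published bounds for all $N$ under a mixed smoothness hypothesis.

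## I. Introduction

Matrix product states (MPS) arose as descriptions of quantum spin chains [1] and have since become a tool of machine learning. In generative modeling they serve as Born machines [2], which represent a distribution as the squared modulus of an MPS and can be normalized and sampled exactly.

Meiburg et al. [3] extended these models to continuous variables by attaching a feature map to each site. Their main theoretical result is that the extended model approximates every sufficiently smooth wavefunction or probability density function (PDF), at an explicit rate. The proof imports a convergence theorem for an infinite-dimensional iterated singular value decomposition (SVD) [4] and adapts it in five further steps.

In this paper we give a proof that needs no SVD and no rank truncation. We keep only the first $d$ Legendre polynomials in each variable, with $d$ so small that *every* tensor of that size fits within the allowed bond dimension. The only error is then the tail of the Legendre series, which integration by parts controls.

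The theorem of Ref. [3] cannot be recovered exactly as printed, since its bond dimension exponent is false in high dimension. Our argument proves it in every dimension where it is true, and proves the corrected statement, with optimal exponents, in all dimensions. The complete proof is in Appendix A. Appendix B contains the counterexample, on which the approximation results do not depend.

## II. Background

### A. Continuous-valued MPS

We work on $\Omega=[0,1]^N$ with Lebesgue measure and write $\|\cdot\|$ for the $L^2$ norm. A continuous-valued MPS of bond dimension $\chi$ and feature dimension $D$ is a function

$$
\Psi(\mathbf x)=\sum_{i_1,\dots,i_N=1}^{D}A^{(1)}[i_1]\cdots A^{(N)}[i_N]\;f_{i_1}(x_1)\cdots f_{i_N}(x_N).\tag{1}
$$

The cores $A^{(j)}[i]$ are complex $\chi\times\chi$ matrices, except that the first is a row vector and the last a column vector. Smaller cores can be padded with zeros. When $\|\Psi\|=1$, the associated Born machine has PDF $|\Psi|^2$.

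As in Appendix C of Ref. [3], the features are orthonormal and the first $D$ of them span the polynomials of degree less than $D$. Up to phases, which the cores absorb, this means

$$f_i(x)=\sqrt{2i-1}\,L_{i-1}(2x-1),$$

where $L_n$ is the Legendre polynomial of degree $n$. Throughout we set

$$m=\max\{1,\lfloor N/2\rfloor\}.$$

### B. The Published Bounds

Let $k\ge N$, and let $\Phi:\Omega\to\mathbb C$ have unit norm and bounded partial derivatives up to order $k$. Theorem 2 of Ref. [3] asserts that for all $\chi,D\geq 1$ some unit-norm MPS satisfies

$$
1-|\langle\Phi,\Psi\rangle|\le\gamma_1\chi^{-k+1}+\gamma_2D^{-2k}.\tag{2}
$$

Theorem 4 of that paper asserts the same for targets in the Sobolev space $H^k(\Omega)$ that are Hölder continuous with exponent above $1/2$. For a PDF $P\ge P_{\min}>0$ with bounded partial derivatives up to order $k$, its Theorem 3 asserts

$$
\mathrm{JS}(P,|\Psi|^2)\le\eta_1\chi^{-(k-1)/2}+\eta_2D^{-k}.\tag{3}
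$$

Here

$$\mathrm{JS}(P,Q)=\frac12\int\Big(P\ln\frac{2P}{P+Q}+Q\ln\frac{2Q}{P+Q}\Big)$$

is the Jensen–Shannon divergence. The constants may depend on the target and on $k$, but not on $\chi$ or $D$.

### C. Related Work

The exponent of $\chi$ in Eq. 2 comes from Bigoni, Engsig-Karup and Marzouk [4]. Griebel and Harbrecht [5, Sec. 4] observed that the analysis of Ref. [4] mishandles the vector-valued SVD, and derived rank bounds that depend on the dimension. The dimension-independent rate nevertheless remains in use [6].

The closest correct result is due to Bachmayr, Nouy and Schneider [7, Props. 2.7 and 3.2], who extend work of Schneider and Uschmajew [8]. It gives $L^2$ error $O(\chi^{-k/m})$, so the exponent in our Theorem 1 is not new. Their proof quotes the Kolmogorov widths of multivariate Sobolev balls and uses the SVD to exchange the two sides of a cut. It then composes one projection per cut, checks that later projections preserve earlier ranks, and adds a univariate approximation estimate. Of these ingredients we need only the univariate estimate, which we prove.

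Our building blocks are classical. They are the decay of Legendre coefficients [9] and the exact MPS representation of a finite tensor [10, 11]. The idea of converting a truncated expansion into a tensor network appears in Ref. [8], and Refs. [7, 8] have better mixed smoothness rates than our Theorem 3. Controlling the Hellinger distance by approximating $\sqrt P$ is standard [12, 13], as are divergence comparisons like our Lemma 2 [14].

Dimension-dependent lower bounds for low-rank $L^2$ approximation are also classical [15]. They do not settle Eq. 3, because a Born machine is free to choose its phases, and phases can lower rank [16, 17]. We handle this with Warren's theorem [18], following the counting argument of Alon, Frankl and Rödl for sign rank [19] and the signed bump constructions of nonlinear approximation theory [18, 20]. We have not found the resulting Born machine lower bound in the literature.

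## III. Universal Approximation by Legendre Truncation

**Theorem 1.** *Let $N,k\ge1$ and let $\Phi\in H^k(\Omega)$ be complex-valued with unit norm. There is a constant $\gamma$, depending only on $\Phi$ and $k$, such that for all $\chi,D\ge1$ some unit-norm MPS $\Psi$ of bond dimension $\chi$ and feature dimension $D$ satisfies*

$$
1-|\langle\Phi,\Psi\rangle|\le\gamma\,\big(\chi^{-2k/m}+D^{-2k}\big).\tag{4}
$$

The proof is given in Appendix A. Functions with bounded partial derivatives up to order $k$ belong to $H^k(\Omega)$, so every target of Ref. [3] is covered. Neither $k\ge N$ nor Hölder continuity is required.

The Jensen–Shannon divergence is at most twice the infidelity, so densities inherit the same rate. This avoids the square root lost in Ref. [3] by passing through total variation distance.

**Theorem 2.** *Let $N,k\ge1$ and let $P\ge P_{\min}>0$ be a PDF on $\Omega$ with bounded partial derivatives up to order $k$. There is a constant $\eta$, depending only on $P$ and $k$, such that for all $\chi,D\ge1$ some unit-norm MPS $\Psi$ of bond dimension $\chi$ and feature dimension $D$ satisfies*

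$$
\mathrm{JS}(P,|\Psi|^2)\le\eta\,\big(\chi^{-2k/m}+D^{-2k}\big).\tag{5}
$$

For infinitely differentiable targets we may use these theorems with $mk$ in place of $k$, which gives Eqs. 2 and 3 for all $N$ and $k$. Both equations also hold for all $N$ if derivatives up to order $k$ *in each variable simultaneously* are assumed.

**Theorem 3.** *In Theorem 1, suppose also that $\partial^\beta\Phi\in L^2$ for all $\beta\in\{0,\dots,k\}^N$. In Theorem 2, suppose also that $\partial^\beta P$ is bounded for these $\beta$. Then Eqs. 4 and 5 hold, with different constants, when $\chi^{-2k/m}$ is replaced by $\chi^{-k}$.*

## IV. Limits of Approximation

Without additional smoothness, neither exponent in Eqs. 4 and 5 can be improved. Since the constants in Ref. [3] may depend on the target, we need a single target that is hard at every bond dimension.

**Theorem 4.** *Let $N\ge2$ and $k\ge1$. There are a PDF $P\in C^k(\Omega)$ with $P\ge1/2$ and a constant $c>0$ with the following property. Every unit-norm MPS $\Psi$, with any bond dimension $\chi$, any feature dimension $D$ and any square-integrable features, satisfies*

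$$
2\big(1-|\langle\sqrt P,\Psi\rangle|\big)\ \ge\ \mathrm{JS}(P,|\Psi|^2)\ \ge\ \frac{c\,r^{-2k/m}}{(\log_2 2r)^{4(k+m+1)}},\qquad r=\min\{\chi,D^m\}.\tag{6}
$$

The proof is given in Appendix B. Together with Theorems 1 and 2, it determines exactly when the published statements hold.

**Corollary.** *Fix $k\ge N$. Eq. 2 holds for all targets allowed in Sec. II B if and only if $N\le5$. Eq. 3 holds for all allowed targets if and only if $N\le9$.*

*Proof.* If $N\le5$ then $2k/m\ge k$, so Eq. 4 implies Eq. 2. If $N\le9$ then $2k/m\ge k/2$, so Eq. 5 implies Eq. 3.

Conversely, take the target of Theorem 4 and let $D=\chi\to\infty$, so that $r=\chi$. If $k\ge N\ge6$ then $2k/m\le2k/3<k-1$, and Eq. 6 contradicts Eq. 2 for $\Phi=\sqrt P$. If $k\ge N\ge10$ then $2k/m\le2k/5<(k-1)/2$, and Eq. 6 contradicts Eq. 3. ∎

## V. Conclusions

Universal approximation by continuous-valued MPS follows from truncating one orthogonal series. For targets known only to have $k$ derivatives, this truncation already attains the best possible exponents, and neither optimized cores nor complex phases nor learned features improve them. The qualitative conclusion of Ref. [3] therefore stands. A rate independent of $N$ requires more structure in the target, such as mixed smoothness, and it would be useful to know which such assumptions describe real datasets.

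## References

[1] M. Fannes, B. Nachtergaele and R. F. Werner, Finitely correlated states on quantum spin chains, Commun. Math. Phys. **144**, 443 (1992).

[2] Z.-Y. Han, J. Wang, H. Fan, L. Wang and P. Zhang, Unsupervised generative modeling using matrix product states, Phys. Rev. X **8**, 031012 (2018).

[3] A. Meiburg, J. Chen, J. Miller, R. Tihon, G. Rabusseau and A. Perdomo-Ortiz, Generative learning of continuous data by tensor networks, SciPost Phys. **18**, 096 (2025). Our numbering follows arXiv:2310.20498.

[4] D. Bigoni, A. P. Engsig-Karup and Y. M. Marzouk, Spectral tensor-train decomposition, SIAM J. Sci. Comput. **38**, A2405 (2016).

[5] M. Griebel and H. Harbrecht, Analysis of tensor approximation schemes for continuous functions, arXiv:1903.04234.

[6] Y. Feng, Born-FTT: Quantum-inspired density estimation via neural functional tensor trains, arXiv:2612.04912.

[7] M. Bachmayr, A. Nouy and R. Schneider, Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions, arXiv:2112.01474.

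[8] R. Schneider and A. Uschmajew, Approximation rates for the hierarchical tensor format in periodic Sobolev spaces, J. Complexity **30**, 56 (2014).

[9] C. Canuto and A. Quarteroni, Approximation results for orthogonal polynomials in Sobolev spaces, Math. Comp. **38**, 67 (1982).

[10] G. Vidal, Efficient classical simulation of slightly entangled quantum computations, Phys. Rev. Lett. **91**, 147902 (2003).

[11] I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. **33**, 2295 (2011).

[12] T. Cui and S. Dolgov, Deep composition of tensor-trains using squared inverse Rosenblatt transports, arXiv:2007.06968.

[13] J. Westermann and J. Zech, Measure transport via polynomial density surrogates, arXiv:2311.04172.

[14] F. Topsøe, Some inequalities for information divergence and related measures of discrimination, IEEE Trans. Inf. Theory **46**, 1602 (2000).

[15] V. N. Temlyakov, Estimates of best bilinear approximations of periodic functions, Proc. Steklov Inst. Math. **181**, 275 (1989).

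[16] I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac, Expressive power of tensor-network factorizations for probabilistic modeling, arXiv:1907.03741.

[17] A. P. Goucha and J. Gouveia, The phaseless rank of a matrix, arXiv:1909.02417.

[18] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. **133**, 167 (1968).

[19] N. Alon, P. Frankl and V. Rödl, Geometrical realization of set systems and probabilistic communication complexity, Proc. 26th FOCS, 277 (1985).

[20] V. Maiorov and J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, Constr. Approx. **15**, 291 (1999).

## Appendix A: Proof of the Approximation Theorems

### 1. Legendre Preliminaries

For $\mathbf s=(i_1,\dots,i_N)\in\{1,2,\dots\}^N$, the products $f_{\mathbf s}(\mathbf x)=\prod_jf_{i_j}(x_j)$ form an orthonormal basis of $L^2(\Omega)$. For a multi-index $\alpha$, write

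$$
\hat u_{\mathbf s}=\langle f_{\mathbf s},u\rangle,\qquad \mathbf s^\alpha=\prod_j i_j^{\alpha_j},\qquad \|u\|_\alpha^2=\sum_{\mathbf s}\mathbf s^{2\alpha}\,|\hat u_{\mathbf s}|^2 .
$$

Derivatives are understood weakly, and $e_j$ denotes a standard basis vector.

**Lemma 1.** *If $\partial^\beta u\in L^2(\Omega)$ for all $\beta\le\alpha$, then $\|u\|_\alpha<\infty$.*

*Proof.* In our normalization, the identity $(2n+1)L_n=(L_{n+1}-L_{n-1})'$ reads

$$
f_i=(a_if_{i+1}-a_{i-1}f_{i-1})'\quad(i\ge2),\qquad a_n=\frac1{2\sqrt{4n^2-1}} .
$$

Here $a_i\le a_{i-1}\le1/i$, and the bracket vanishes at $0$ and $1$ because $L_n(\pm1)=(\pm1)^n$. Put $v=\partial_ju$. Integrating by parts in $x_j$ gives

$$
i_j\,|\hat u_{\mathbf s}|\le|\hat v_{\mathbf s+e_j}|+|\hat v_{\mathbf s-e_j}|\qquad(i_j\ge2).
$$

Multiply by $\mathbf s^\alpha$, which is at most $2^{\alpha_j}(\mathbf s\pm e_j)^\alpha$, and take $\ell^2$ norms. The terms with $i_j=1$ contribute at most $\|u\|_\alpha$, so

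$$
\|u\|_{\alpha+e_j}\le\|u\|_\alpha+2^{\alpha_j+1}\|\partial_ju\|_\alpha .
$$

Since $\|u\|_0=\|u\|$ by Parseval's identity, the lemma follows by induction on $|\alpha|$. ∎

### 2. Proof of Theorem 1

Given a unit-norm $\Phi\in H^k(\Omega)$, we must find a unit-norm MPS satisfying Eq. 4. Set

$$
d=\min\{D,\lfloor\chi^{1/m}\rfloor\},\qquad\tilde\Phi=\sum_{\mathbf s\in\{1,\dots,d\}^N}\hat\Phi_{\mathbf s}f_{\mathbf s}.
$$

We (a) write $\tilde\Phi$ as an MPS, (b) bound the discarded weight, and (c) normalize.

*a. Write $\tilde\Phi$ as an MPS.* We place all the coefficients at the middle site $p=\lfloor N/2\rfloor+1$ and let the other sites pass their indices to it. For $i\le d$, with $e_i\in\mathbb C^d$, take

$$
A^{(j)}[i]=I_{d^{j-1}}\otimes e_i^{T}\quad(j<p),\qquad A^{(j)}[i]=e_i\otimes I_{d^{N-j}}\quad(j>p).
$$

Let $A^{(p)}[i_p]$ have the entry $\hat\Phi_{\mathbf s}$ in row $(i_1,\dots,i_{p-1})$ and column $(i_{p+1},\dots,i_N)$. The cores on the left multiply to $e_{i_1}^T\otimes\cdots\otimes e_{i_{p-1}}^T$, and those on the right to $e_{i_{p+1}}\otimes\cdots\otimes e_{i_N}$. The full product is therefore $\hat\Phi_{\mathbf s}$. Every bond has dimension at most $d^m\le\chi$, and only $d\le D$ features are used.

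*b. Bound the discarded weight.* Every discarded index has $i_j>d$ for some $j$. Hence

$$
\varepsilon:=1-\|\tilde\Phi\|^2\le\sum_{j=1}^N\sum_{\mathbf s}\Big(\frac{i_j}{d}\Big)^{2k}|\hat\Phi_{\mathbf s}|^2=d^{-2k}\sum_{j=1}^N\|\Phi\|_{ke_j}^2 ,
$$

and the last sum is finite by Lemma 1. Since $d\ge\frac12\min\{D,\chi^{1/m}\}$, we obtain

$$\varepsilon\le\gamma\,(\chi^{-2k/m}+D^{-2k}),\qquad \gamma=4^k\sum_j\|\Phi\|^2_{ke_j}.$$

*c. Normalize.* If $\tilde\Phi\ne0$, take $\Psi=\tilde\Phi/\|\tilde\Phi\|$. Then $\langle\Phi,\Psi\rangle=\|\tilde\Phi\|\ge\|\tilde\Phi\|^2$, so the infidelity is at most $\varepsilon$. If $\tilde\Phi=0$, then $\varepsilon=1$ and any unit-norm MPS will do. ∎

### 3. Proof of Theorem 2

**Lemma 2.** *For any PDFs $P$ and $Q$,*

$$\tfrac14\|\sqrt P-\sqrt Q\|^2\le\mathrm{JS}(P,Q)\le\|\sqrt P-\sqrt Q\|^2 .$$

*Proof.* Put $t=(P-Q)/(P+Q)$ wherever $P+Q>0$. Then $\mathrm{JS}(P,Q)=\frac14\int(P+Q)\,g(t)$, where

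$$
g(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t)=\sum_{n\ge1}\frac{t^{2n}}{n(2n-1)}
$$

lies between $t^2$ and $2t^2$. Moreover,

$$(P+Q)\,t^2=(\sqrt P-\sqrt Q)^2\cdot\frac{(\sqrt P+\sqrt Q)^2}{P+Q},$$

and the last factor lies in $[1,2]$. ∎

For any unit-norm $\Psi$, the upper bound in Lemma 2 gives

$$
\mathrm{JS}(P,|\Psi|^2)\le2-2\int\sqrt P\,|\Psi|\le2\big(1-|\langle\sqrt P,\Psi\rangle|\big).\tag{A1}
$$

Each derivative of $\sqrt P$ of order at most $k$ is a polynomial in $P^{\pm1/2}$ and the derivatives of $P$ of order at most $k$. All of these are bounded, since $P\ge P_{\min}$. Theorem 1 therefore applies to $\Phi=\sqrt P$, and Eq. A1 gives Eq. 5 with $\eta=2\gamma$. ∎

### 4. Proof of Theorem 3

Only the set of retained indices changes. Write $\pi(\mathbf s)=i_1\cdots i_N$, and keep those $\mathbf s\in\{1,\dots,D\}^N$ with $\pi(\mathbf s)^2\le2^{-N}\chi$. Since $\sum_i i^{-2}<2$, their number is at most

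$$\sum_{\mathbf s}2^{-N}\chi\,\pi(\mathbf s)^{-2}\le\chi .$$

The truncated series is thus a sum of at most $\chi$ products of features, which is an MPS of bond dimension $\chi$ with diagonal interior cores.

A discarded index has $\pi(\mathbf s)^2>2^{-N}\chi$ or $\pi(\mathbf s)>D$. Hence

$$
\varepsilon\le\big(2^{Nk}\chi^{-k}+D^{-2k}\big)\,\|\Phi\|^2_{(k,\dots,k)},
$$

and this norm is finite by Lemma 1. Step (c) is unchanged. For densities, $\partial^\beta\sqrt P$ involves only derivatives $\partial^{\beta'}P$ with $\beta'\le\beta$. So $\sqrt P$ satisfies the mixed hypothesis, and Eq. A1 finishes the proof. ∎

## Appendix B: Proof of the Lower Bound

### 1. Sign Pattern Preliminaries

We use the following result of Warren [18].

**Lemma 3 (Warren).** *Let $p_1,\dots,p_K$ be real polynomials of degree at most $q\ge1$ in $v\le K$ real variables. The number of vectors in $\{\pm1\}^K$ of the form $(\operatorname{sgn}p_1(\xi),\dots,\operatorname{sgn}p_K(\xi))$, with $\xi\in\mathbb R^v$, is at most $(4eqK/v)^v$.*

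It yields a pattern that the moduli of a low-rank matrix cannot follow.

**Lemma 4.** *Let $n$ be a positive multiple of $256$. There is a matrix $S\in\{\pm1\}^{n\times n}$ such that, for every $\delta>0$ and every $M\in\mathbb C^{n\times n}$ of rank at most $n/256$,*

$$
\sum_{a,b}\big(1+\delta S_{ab}-|M_{ab}|\big)^2\ge\frac{\delta^2n^2}{4}.
$$

*Proof.* Define the pattern $T(M)$ by $T_{ab}=1$ if $|M_{ab}|\ge1$ and $T_{ab}=-1$ otherwise. Multiplying $M$ by a number slightly above $1$ preserves its pattern and leaves no entry of modulus $1$. When counting patterns, we may therefore assume there is no such entry.

Factor $M=UV$ with inner dimension $n/256$. The $n^2$ quantities $|M_{ab}|^2-1$ are polynomials of degree $4$ in the $n^2/64$ real coordinates of $U$ and $V$. By Lemma 3, and because $1024<e^7$, the number of patterns is at most

$$(1024e)^{n^2/64}<e^{n^2/8}.$$

By Hoeffding's inequality, a uniformly random $S$ differs from a fixed pattern in fewer than $n^2/4$ entries with probability at most $e^{-n^2/8}$. Some $S$ therefore differs from every pattern in at least $n^2/4$ entries. At each such entry $S_{ab}(|M_{ab}|-1)\le0$, so

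$$\big|1+\delta S_{ab}-|M_{ab}|\big|=\big|\delta-S_{ab}(|M_{ab}|-1)\big|\ge\delta .$$

Summing the squares proves the lemma. ∎

### 2. Proof of Theorem 4

The first inequality in Eq. 6 is Eq. A1. For the second, we (a) encode the matrices of Lemma 4 in one target, (b) sample the MPS on grids, and (c) compare scales.

Write $\mathbf y=(x_1,\dots,x_m)$ and $\mathbf z=(x_{m+1},\dots,x_{2m})$. If $N$ is odd, the target will not depend on the remaining variable $x_N$.

*a. Construct the target.* For $\ell\ge8$, let $I_\ell=[\frac1{\ell+1},\frac1\ell]$ and set

$$
w_\ell=\frac1{\ell(\ell+1)},\qquad h_\ell=2^{-\ell}w_\ell,\qquad\delta_\ell=w_\ell h_\ell^k,\qquad n_\ell=2^{m\ell}.
$$

Divide $I_\ell^m$ into $n_\ell$ cubes of side $h_\ell$, with lower corners $\mathbf c_{\ell,1},\dots,\mathbf c_{\ell,n_\ell}$. Let $S^{(\ell)}$ be the matrix of Lemma 4 of size $n_\ell$. Fix a smooth function $\varphi:\mathbb R^{2m}\to[0,1]$ that is supported in $(0,1)^{2m}$ and equals $1$ on $[\frac14,\frac34]^{2m}$. Define

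$$
G(\mathbf x)=1+\sum_{\ell\ge8}\delta_\ell\sum_{a,b=1}^{n_\ell}S^{(\ell)}_{ab}\,\varphi\Big(\frac{\mathbf y-\mathbf c_{\ell,a}}{h_\ell},\frac{\mathbf z-\mathbf c_{\ell,b}}{h_\ell}\Big).
$$

All the bumps have disjoint supports, so the $\ell$th term has derivatives up to order $k$ bounded by $w_\ell\|\varphi\|_{C^k}$. Since $\sum_{\ell\ge8}w_\ell=\frac18$, the series converges in $C^k(\Omega)$ and $\frac78\le G\le\frac98$. Put $Z=\|G\|$ and $P=G^2/Z^2$. Then $P$ is a $C^k$ density with $P\ge(7/9)^2>\frac12$.

*b. Sample the MPS on grids.* Let $\Psi$ be as in the theorem. It is a sum of $r=\min\{\chi,D^m\}$ products of a function of $\mathbf y$ with a function of the other variables. Indeed, cutting Eq. 1 at its $m$th bond gives $\chi$ such products, and expanding in the features of $\mathbf y$ gives $D^m$. Choose

$$\ell=8+\lceil m^{-1}\log_2r\rceil,$$

so that $r\le n_\ell/256$.

Fix offsets $\mathbf t,\mathbf t'\in[\frac14,\frac34]^m$, and fix $x_N$ if $N$ is odd. At the grid points

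$$(\mathbf y,\mathbf z)=(\mathbf c_{\ell,a}+h_\ell\mathbf t,\ \mathbf c_{\ell,b}+h_\ell\mathbf t'),$$

the values of $Z\Psi$ form a matrix of rank at most $r$, while $G$ takes the values $1+\delta_\ell S^{(\ell)}_{ab}$. By Lemma 4, the sum of $(G-Z|\Psi|)^2$ over the grid is at least $\delta_\ell^2n_\ell^2/4$.

As the offsets vary, the grid points sweep out disjoint cubes of side $h_\ell/2$. Integrating over the offsets, and over $x_N$ if $N$ is odd, gives

$$
\big\|G-Z|\Psi|\big\|^2\ge\frac{\delta_\ell^2n_\ell^2}{4}\Big(\frac{h_\ell}2\Big)^{2m}=4^{-m-1}\,w_\ell^{2(k+m+1)}\,2^{-2k\ell}.\tag{B1}
$$

*c. Compare scales.* Our choice of $\ell$ gives $2^\ell\le512\,r^{1/m}$ and $\ell+1\le10\log_2 2r$, so $w_\ell\ge(10\log_2 2r)^{-2}$. By the lower bound in Lemma 2 and Eq. B1,

$$
\mathrm{JS}(P,|\Psi|^2)\ge\frac{\big\|G-Z|\Psi|\big\|^2}{4Z^2}\ge\frac{c\,r^{-2k/m}}{(\log_2 2r)^{4(k+m+1)}},
$$

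where $c>0$ depends only on $k$ and $m$. This is the second inequality in Eq. 6. ∎
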